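# Finite-Energy Diffusions with Additive Noise Are Strong Solutions: Approximation Analysis of SGLD with Square-Integrable Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) is driven by injected Gaussian noise and by mini-batch noise. Sato and Nakagawa (2014) argued that it converges in law but not along paths. Pathwise convergence depends on whether the limiting diffusion is a function of its Brownian motion, and we study this question without smoothness assumptions. First, we prove that every solution of $d\theta=a(t,\theta)dt+\sqrt2\,dW$ with $\int_0^T|a(t,\theta(t))|^2dt<\infty$ almost surely is strong, and is pathwise unique among such solutions. This holds for every Borel drift, dimension and initial law, and the exponent 2 cannot be lowered. In particular, every posterior with finite Fisher information has a strong Langevin diffusion. Second, suppose that the log-posterior is locally bounded and weakly differentiable, the stochastic gradient is unbiased with a finite second moment under the posterior, and the initial law has a density. We prove that SGLD then converges on finite time intervals, both in total variation on path space and uniformly in probability.

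## 1. Introduction

Bayesian learning on large data sets often relies on the SGLD algorithm (Welling & Teh, 2011), which discretizes Langevin dynamics and estimates the gradient from a mini-batch. The algorithm is routinely run on models whose gradients are discontinuous or unbounded.

Sato and Nakagawa (2014) distinguished weak convergence of SGLD, which concerns laws, from strong convergence, which concerns paths. Their bound on the strong error contains the mini-batch variance, and they concluded that only weak convergence holds. An upper bound cannot establish this. For Lipschitz gradients and bounded variance, the accumulated mini-batch noise is a martingale that vanishes with the stepsize; see Jin et al. (2023) for a continuous-time version.

The phenomenon that they describe does occur, however. Tsirelson (1975) found an equation with additive noise and a bounded, path-dependent drift whose solution is unique in law but is not a function of the Brownian motion. No scheme driven by that Brownian motion alone can converge to it along paths. The remaining question is whether an irregular posterior can behave in this way.

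For weak solutions, the natural condition is that the drift be square integrable along the path, which we call finite energy. For stationary Langevin dynamics it follows from finite Fisher information. The known conditions for strong solutions are much more restrictive. For example, the theorems of Krylov and Röckner (2005) and Krylov (2021) need a gradient in $L^p$ with $p\ge d$, where $d$ is the number of parameters.

**Contributions:** We close this gap for additive noise.

(1) For an arbitrary Borel drift $a(t,\theta)$, every finite-energy solution is strong, and two finite-energy solutions with the same initial value and Brownian motion coincide (Theorem 5). No moment of the energy is required. The exponent 2 is optimal, even for Langevin dynamics.

(2) SGLD converges weakly and, in probability, along paths when the unbiased stochastic gradient has a finite second moment under the posterior (Theorems 7 and 8). Here the log-posterior is locally bounded and the initial law has a density. The algorithm needs no clipping, and the gradient may be unbounded on every open set.

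Our results concern a fixed time interval and give no rate of convergence.

## 2. Stochastic Gradient Langevin Dynamics (SGLD)

Let $\theta\in\mathbb R^d$ and $L(\theta)=\log p(\theta)+\sum_{i=1}^n\log p(x_i|\theta)$. The posterior is $\pi\propto e^{L}$, and we write $a=\nabla L$. A mini-batch $\mathcal S$ gives an estimate $\tilde a(\theta,\mathcal S)$ of $a(\theta)$, such as

$$\tilde a(\theta,\mathcal S)=\nabla\log p(\theta)+\frac n{|\mathcal S|}\sum_{i\in\mathcal S}\nabla\log p(x_i|\theta).$$

Any jointly measurable estimate is allowed below. We put

$$\xi(\theta,\mathcal S)=\tilde a(\theta,\mathcal S)-a(\theta),\qquad m(\theta)=\mathbb E_{\mathcal S}|\tilde a(\theta,\mathcal S)|^2 .$$

Fix $T>0$, and let $\epsilon=T/N$ and $t_k=k\epsilon$. Let $W$ be a standard Brownian motion. The interpolated SGLD algorithm is

$$\tilde\theta(t)=\tilde\theta(t_k)+(t-t_k)\,\tilde a(\tilde\theta(t_k),\mathcal S_k)+\sqrt2\,(W(t)-W(t_k)),\quad t_k\le t\le t_{k+1}.\tag{1}$$

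The mini-batches $\mathcal S_k$ are i.i.d., and $\tilde\theta(0)$, $W$ and $(\mathcal S_k)$ are independent.

## 3. Review of Weak and Strong Solutions

### 3.1. Definitions

For a Borel function $a:[0,T]\times\mathbb R^d\to\mathbb R^d$, consider

$$\theta(t)=\theta(0)+\int_0^ta(u,\theta(u))\,du+\sqrt2\,W(t),\qquad 0\le t\le T.\tag{2}$$

**Definition 1.** *A solution is a continuous adapted process $\theta$ satisfying (2) on a filtered probability space on which $W$ is a Brownian motion. It is strong if it is adapted to the completed filtration generated by $\theta(0)$ and $W$. It has finite energy if*

$$\int_0^T|a(t,\theta(t))|^2dt<\infty\quad\text{almost surely}.$$

### 3.2. Known Conditions

Zvonkin (1974) and Veretennikov (1980) obtained strong solutions for bounded drifts. Krylov and Röckner (2005) treated $a\in L^q_tL^p_\theta$ with $d/p+2/q<1$.

Later work reached classes that are invariant under Brownian scaling (Beck et al., 2019; Krylov, 2021; Röckner & Zhao, 2021). These include Morrey and form-bounded drifts under smallness conditions (Krylov, 2023; Kinzebulatov & Madou, 2023). At the critical scaling, strong solvability can also fail (Luo & Zhao, 2026). For $d\ge3$, a general drift in $L^2(\mathbb R^d)$ lies outside all these classes.

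Other results use Sobolev regularity of the coefficients (Champagnat & Jabin, 2018). The closest statement known to us is in a preprint of Üstünel (2025), which announces strong existence for Markov drifts whose Girsanov density has a moment of order greater than one.

Under finite mean energy alone, weak solutions go back to Carlen (1984) and Meyer and Zheng (1985). Strong convergence of Euler schemes is known for bounded drifts (Gyöngy & Krylov, 1996) and, with taming, in the Krylov–Röckner class (Lê & Ling, 2021).

### 3.3. Basic Theorems

We use four standard results. Let $Q_\mu$ be the law on $C([0,T];\mathbb R^d)$ of $B=B(0)+\sqrt2\,W$, where $B(0)\sim\mu$. Put $A_t=\int_0^t|a(u,B(u))|^2du$ and

$$D_a=\mathbf 1_{\{A_T<\infty\}}\exp\Big(\frac12\int_0^Ta(t,B(t))\cdot dB(t)-\frac14A_T\Big).$$

The stochastic integral is defined on $\{A_T<\infty\}$ by stopping.

**Theorem 1** (Girsanov; Liptser & Shiryaev, 2001, Section 7.2)**.** *Every finite-energy solution with initial law $\mu$ has law $D_aQ_\mu$.*

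**Theorem 2** (Feynman–Kac formula)**.** *Let $v(t,x,z)$, $V(t,x,z)$ and $f(z)$ be smooth and bounded, with all derivatives bounded. Let $Z'=v(t,B,Z)$. Then*

$$u(t,x,z)=\mathbb E\Big[f(Z(T))\,e^{-\int_t^TV(r,B(r),Z(r))dr}\,\Big|\,B(t)=x,\ Z(t)=z\Big]$$

*is smooth with bounded derivatives, and $\partial_tu+\Delta_xu+v\cdot\nabla_zu=Vu$.*

**Theorem 3** (Hardy–Littlewood; Stein, 1970)**.** *Let $Mf(x)$ be the supremum of the averages of $|f|$ over balls centered at $x$. Then $\|Mf\|_{L^2}\le C_d\|f\|_{L^2}$.*

**Theorem 4** (Superposition principle; Trevisan, 2016)**.** *Let $(q_t)$ be a weakly continuous family of probability measures with $\int_0^T\!\int|a|\,dq_t\,dt<\infty$ that solves the Fokker–Planck equation*

$$\partial_tq=\Delta q-\operatorname{div}(aq)\tag{3}$$

*in the sense of distributions. Then (2) has a solution with $\theta(t)\sim q_t$ for all $t$.*

## 4. Analysis of Langevin Dynamics by using a Two-Point Equation

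### 4.1. Main Result

**Theorem 5** (Finite energy implies strong)**.** *Let $d\ge1$, and let $a$ be any Borel drift.*

1. *Two finite-energy solutions of (2) on the same filtered space, with the same $\theta(0)$ and $W$, coincide almost surely.*
2. *Every finite-energy solution is strong.*

The proof is given in Appendix B. The initial law is arbitrary and may be a point mass.

For bounded drifts and in the Krylov–Röckner class, Girsanov's theorem supplies a finite-energy solution, so Theorem 5 recovers strong solvability in both cases. It makes no assertion about solutions of infinite energy, some of which the critical theories cover.

**Corollary 1.** *Let $(q_t)$ be as in Theorem 4, with $\int_0^T\!\int|a|^2dq_t\,dt<\infty$. Then it is the family of marginals of a strong solution of (2).*

*In particular, let $\pi\in W^{1,1}_{\rm loc}$ be a probability density with $\int_{\pi>0}|\nabla\pi|^2/\pi<\infty$, and let $a=\mathbf 1_{\{\pi>0\}}\nabla\pi/\pi$. For every initial law $\mu\ll\pi$, equation (2) has a strong finite-energy solution, pathwise unique among finite-energy solutions.*

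*Proof.* The solution from Theorem 4 has finite mean energy, so Theorem 5 applies. For the second statement, $q_t=\pi$ solves (3) because $a\pi=\nabla\pi$. Reweighting the resulting solution by $(d\mu/d\pi)(\theta(0))$ gives a finite-energy solution with initial law $\mu$. ∎

### 4.2. Two-Point Estimate

The main step compares an irregular equation with a smooth one. Let $Q=Q_{\delta_0}$, and define

$$\rho_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad \|\alpha\|_\rho^2=\int_0^T\!\!\int|\alpha|^2\rho_t\,dx\,dt,\qquad \omega(t,x)=\frac1{\sqrt t}+\frac{|x|}t .$$

For $\beta\in C_c^\infty((0,T)\times\mathbb R^d;\mathbb R^d)$, put

$$g(t,\cdot)=\rho_t^{-1/2}M\big(\rho_t^{1/2}|\beta(t,\cdot)|\big).$$

The function $g$ is continuous for $t>0$, since a supremum of averages of a Lipschitz function is Lipschitz. Moreover,

$$|\beta|\le g,\qquad \|g\|_\rho\le C_d\|\beta\|_\rho ,\tag{4}$$

where the second inequality is Theorem 3.

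**Theorem 6** (Two-point estimate)**.** *Let $0<s<T$ and $\|\alpha\|_\rho<\infty$, and let $\beta$ and $g$ be as above. Let $B\sim Q$, and let $Y(s)$ be independent of $B$ with density $\rho_s$. For $t\ge s$, define $Y$ by*

$$\frac d{dt}\big(Y(t)-B(t)\big)=\beta(t,Y(t))-\alpha(t,B(t)).\tag{5}$$

*Put $\gamma_t=g(t,B(t))+g(t,Y(t))$ and*

$$K=\int_s^T\Big(\gamma_t^2+\gamma_t\,\omega(t,B(t))+s^{-1/2}|\alpha-\beta|(t,B(t))\Big)dt .$$

*There is a constant $C$, depending only on $d$, such that for all $r>0$,*

$$\mathbb E\big[e^{-CK}\mathbf 1_{\{|Y(T)-B(T)|>r\}}\big]\le C\sqrt s/r .\tag{6}$$

The proof is given in Appendix A. No derivative of $\beta$ appears in (6), for the following reason. The difference $\beta(x+z)-\beta(x)$ is $|z|$ times an $x$-divergence of local averages of $\beta$. Common noise diffuses the position $x$, although it does not diffuse the separation $z$. This diffusion absorbs the divergence at the cost of the squared averages. We pay that cost through the factor $e^{-CK}$, which can be controlled one path at a time.

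Several ingredients come from earlier work:

- Maximal functions were used to compare trajectories by Crippa and De Lellis (2008), who apply them to $\nabla\beta$.
- Removing a derivative by Brownian averaging underlies Davie (2007).
- Related energy estimates appear in Le Bris and Lions (2008) and Beck et al. (2019).
- The Fisher information formula for Lyapunov exponents of Bedrossian et al. (2022) suggested to us that the square of the drift should control the separation.

### 4.3. Optimality

Tsirelson's example shows that Theorem 5 fails for path-dependent drifts. The classical behavior of Bessel equations (Cherny, 2000) shows that the exponent 2 is also needed.

**Proposition 1.** *For each $p\in[1,2)$ there is a density $\pi$ on $\mathbb R$, with $a=\pi'/\pi\in L^p(\pi)$, for which both conclusions of Theorem 5 fail among solutions whose marginals all equal $\pi$.*

*Proof.* Take $c\in(p-1,1)$ and $\pi\propto|\theta|^ce^{-\theta^2/2}$. Then $a=c/\theta-\theta$ belongs to $L^p(\pi)$. The radial Ornstein–Uhlenbeck process of dimension $1+c\in(1,2)$ is a nonnegative strong solution of (2). It preserves the law of $|\theta|$ under $\pi$, spends zero time at the origin, and hits the origin before $T$ with positive probability. By symmetry there is also a nonpositive strong solution.

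Let $\theta(0)\sim\pi$. One solution stays on its initial half-line. Another, driven by the same $W$, moves to the opposite half-line at its first zero and stays there. In both cases $|\theta|$ is the stationary radial process and the law is symmetric, so the marginals equal $\pi$. Choosing between the two with an independent coin gives a solution that is not strong. ∎

## 5. Analysis of SGLD Algorithm by using the Strong Solution

### 5.1. Problem Setting

**Assumption 1.**

- *Posterior: $L$ is locally bounded, $e^L$ is integrable, and $L$ has a weak gradient $a$.*
- *Stochastic gradient: $\mathbb E_{\mathcal S}\,\tilde a(\theta,\mathcal S)=a(\theta)$ for almost every $\theta$, and $\int m\,d\pi<\infty$.*
- *Initialization: $\tilde\theta(0)$ has a law $\mu$ that has a density and does not depend on $\epsilon$.*

Since $|a|^2\le m$, the Fisher information is finite. Also $\mu\ll\pi$. Let $\theta$ be the strong solution from Corollary 1 with $\theta(0)=\tilde\theta(0)$, driven by the Brownian motion in (1).

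### 5.2. Weak and Strong Convergence of SGLD

**Theorem 7** (Weak convergence)**.** *Under Assumption 1, the law of $\tilde\theta$ on $C([0,T];\mathbb R^d)$ converges in total variation to the law of $\theta$ as $\epsilon\to0$.*

**Theorem 8** (Strong convergence)**.** *Under Assumption 1,*

$$\sup_{0\le t\le T}|\tilde\theta(t)-\theta(t)|\to0\quad\text{in probability as }\epsilon\to0 .$$

The proofs are given in Appendix C. Theorem 7 rests on the absorption of centered mini-batch noise by Gaussian noise, which Das et al. (2023) and Paulin and Whalley (2026) exploit for smooth models. The passage from pathwise uniqueness to convergence in probability is in the spirit of Gyöngy and Krylov (1996).

By Theorem 8, two runs that share their initial value and Gaussian noise have the same limit, even if their mini-batches are independent.

If $|\tilde\theta(T)|$ is uniformly integrable, then also $\mathbb E|\tilde\theta(T)-\theta(T)|\to0$, which is the definition of strong convergence used by Sato and Nakagawa. Some such condition is needed for convergence in mean, because the moments of the Euler scheme diverge already for $L=-\theta^4$ (Hutzenthaler et al., 2011).

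## 6. Conclusion

We studied whether Langevin dynamics and SGLD can be determined in law without being determined along paths.

- With additive noise and a drift depending only on time and the current state, every finite-energy solution is strong.
- Under Assumption 1, SGLD converges both in law and in probability along paths, and the mini-batches leave no trace in the limit.

We have not treated state-dependent diffusion coefficients. Proposition 1 concerns the diffusion, and we have not determined whether SGLD itself can converge only weakly when the second moment is infinite.

## A. Proof of Theorem 6

Constants $C$ depend only on $d$. We first assume that $\alpha\in C_c^\infty((0,T)\times\mathbb R^d;\mathbb R^d)$. The separation $Z=Y-B$ solves $Z'=v(t,B,Z)$, where

$$v(t,x,z)=\beta(t,x+z)-\alpha(t,x).$$

Define

$$w(z)=(s+|z|^2)^{-d/2-1},\qquad \zeta(z)=\nabla\log w(z),\qquad \gamma=g(t,x)+g(t,x+z).$$

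Then $|\zeta(z)|\le C\min(|z|^{-1},s^{-1/2})$.

### A.1. A Divergence Representation

Fix $t\in[s,T]$ and $z\ne0$, and suppress them in the notation. We construct $G$, Lipschitz in $x$, and $H$ such that

$$\operatorname{div}_zv+v\cdot\zeta=\operatorname{div}_xG+H,\tag{7}$$

$$|G|\le C\gamma,\qquad |H|\le C\big(\gamma\omega+s^{-1/2}|\alpha-\beta|(x)\big).\tag{8}$$

Let $\varphi(x)=\zeta\cdot\beta(x)$. With $y$ uniform on the ball $\{|y|\le|z|\}$, put

$$F(x)=\mathbb E_y\int_0^1\Big[y\,\varphi(x+\lambda y)-(y-z)\,\varphi\big(x+z+\lambda(y-z)\big)\Big]d\lambda .$$

The fundamental theorem of calculus gives

$$\operatorname{div}_xF=\mathbb E_y\big[\varphi(x+y)-\varphi(x)\big]-\mathbb E_y\big[\varphi(x+y)-\varphi(x+z)\big]=\varphi(x+z)-\varphi(x).$$

Suppose that $|z|\,\omega(t,x)\le2$. For $|h|\le3|z|$,

$$|\log\rho_t(x+h)-\log\rho_t(x)|\le\frac{|x||h|}{2t}+\frac{|h|^2}{4t}\le12 .\tag{9}$$

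For fixed $\lambda$, the point $x+\lambda y$ is uniform on the ball of radius $\lambda|z|$ centered at $x$. The point $x+z+\lambda(y-z)$ is uniform on a ball of the same radius, contained in the ball of radius $2\lambda|z|$ centered at $x+z$. All these balls lie within distance $3|z|$ of $x$. By (9), the two averages of $|\beta|$ are at most $Cg(x)$ and $Cg(x+z)$. Hence

$$|F|\le C|z||\zeta|\gamma\le C\gamma\qquad\text{where }|z|\omega\le2 .\tag{10}$$

Let $\chi(x)=\min\{1,(2-|z|\omega(t,x))_+\}$. Both $\chi$ and $\nabla\chi$ vanish where $|z|\omega>2$. Elsewhere $|\nabla\chi|\le|z|/t\le2\omega$, because $\omega^2\ge1/t$. Set

$$G=\beta(x+z)+\chi F,$$

$$H=-\nabla\chi\cdot F+(1-\chi)\big(\varphi(x+z)-\varphi(x)\big)+\zeta\cdot(\beta-\alpha)(x).$$

Since $\operatorname{div}_zv=\operatorname{div}_x[\beta(x+z)]$, identity (7) holds. Where $\chi<1$ we have $|z|\omega>1$, and so $|\zeta|\le C\omega$. Together with (4) and (10), this proves (8).

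### A.2. The Energy Inequality

Let $f$ be smooth with $0\le f\le1$ and compact support in $\{|z|>r\}$. Choose $\Lambda$ such that this support lies in $\{|z|\le\Lambda-T\|v\|_\infty\}$. By (8),

$$R:=\tfrac12|G|^2+\tfrac12|G|\omega+|H|\ \le\ V_0:=C\big(\gamma^2+\gamma\omega+s^{-1/2}|\alpha-\beta|\big).$$

The function $V_0$ is continuous on $[s,T]\times\mathbb R^{2d}$. For $|z|\le\Lambda$, the function $R$ vanishes when $|x|$ is large, since $\alpha$ and $\beta$ have compact support. We can therefore choose a smooth, compactly supported $V$ with

$$0\le V\le V_0+1/T\ \text{ everywhere},\qquad V\ge R\ \text{ for }|z|\le\Lambda .$$

Let $u$ be given by Theorem 2 on $[s,T]$. It vanishes for $|z|>\Lambda$. Define

$$\mathcal E(t)=\iint u(t,x,z)^2\rho_t(x)w(z)\,dx\,dz .$$

We use $\partial_t\rho=\Delta\rho$ and the equation for $u$, and integrate by parts in $x$ and $z$. This gives

$$\mathcal E'(t)=\iint\Big[2|\nabla_xu|^2+\big(\operatorname{div}_zv+v\cdot\zeta+2V\big)u^2\Big]\rho_tw\,dx\,dz .$$

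For each $z\neq0$, another integration by parts gives

$$\begin{aligned}\int u^2(\operatorname{div}_xG)\rho_t\,dx&=\int\Big(-2u\,\nabla_xu\cdot G+u^2\,G\cdot\frac x{2t}\Big)\rho_t\,dx\\&\ge-\int\Big(2|\nabla_xu|^2+\tfrac12\big(|G|^2+|G|\omega\big)u^2\Big)\rho_t\,dx .\end{aligned}$$

By (7), $\mathcal E'(t)\ge\iint(2V-R)u^2\rho_tw\,dx\,dz\ge0$. Therefore

$$\mathcal E(s)\le\mathcal E(T)=\int f^2w\,dz\le Cr^{-2}.$$

The pair $(B(s),Z(s))$ has density $\rho_s(x)\rho_s(x+z)$. By scaling,

$$\iint\rho_s(x)\rho_s(x+z)^2w(z)^{-1}dx\,dz=Cs .$$

The Cauchy–Schwarz inequality now yields

$$\mathbb E\Big[f(Z(T))e^{-\int_s^TV}\Big]=\iint u(s,x,z)\rho_s(x)\rho_s(x+z)\,dx\,dz\le\sqrt{Cs\,\mathcal E(s)}\le\frac{C\sqrt s}r .$$

Along the path, $\int_s^TV\le CK+1$. Letting $f$ increase to $\mathbf 1_{\{|z|>r\}}$ proves (6) for smooth $\alpha$.

### A.3. General $\alpha$

Choose smooth, compactly supported $\alpha_j$ with $\|\alpha_j-\alpha\|_\rho\le2^{-j}$. Then $\int_0^T|\alpha_j-\alpha|(t,B(t))\,dt\to0$ almost surely. Since $\beta$ is fixed and Lipschitz, the corresponding solutions of (5) converge uniformly to $Y$. Since $g$ is continuous, the corresponding values of $K$ converge too. Fatou's lemma gives (6). ∎

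## B. Proof of Theorem 5

To prove part 1, we condition on $\theta(0)$ and translate, so that $\theta(0)=0$. By Theorem 1, every finite-energy solution then has law $D_aQ$.

### B.1. Localization of the Drift

The following lemma adapts a device from the theory of additive functionals (Revuz, 1970).

**Lemma 1.** *Suppose that a finite-energy solution $\theta$ from the origin exists, and let $\eta>0$. There is a Borel function $\alpha$ with $\|\alpha\|_\rho<\infty$, depending only on $a$ and $\eta$, such that the set of paths*

$$\Gamma=\{B:\ \alpha(t,B(t))=a(t,B(t))\text{ for almost every }t\}$$

*satisfies $\mathbb P(\theta\in\Gamma)\ge1-\eta$. Moreover, $\mathbb E_QD_\alpha\ge1-\eta$.*

*Proof.* Let $\psi(t,x)=\mathbb E_Q[e^{-A_t}\mid B(t)=x]$, defined as a Borel function through the Brownian bridge. Then

$$\int_0^T\!\!\int|a|^2\psi\rho_t\,dx\,dt=\mathbb E_Q\int_0^T|a(t,B(t))|^2e^{-A_t}dt\le1 .$$

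Thus $\alpha_j=a\mathbf 1_{\{\psi\ge1/j\}}$ satisfies $\|\alpha_j\|_\rho^2\le j$. The corresponding sets $\Gamma_j$ increase with $j$.

Let $J_t=\mathbb E_Q[e^{-A_T}\mid B(u),\,u\ge t]$. This is a bounded martingale in reversed time. By the Markov property, for each $t$,

$$\psi(t,B(t))=\mathbb E_Q[e^{-A_t}\mid B(u),\,u\ge t]\ge J_t\quad\text{almost surely}.$$

Let $J_*$ be the infimum of $J_t$ over rational times. On a finite set of rational times, stop the reversed martingale when it first falls below $1/j$. Enlarging the set gives

$$\mathbb E_Q\big[e^{-A_T}\mathbf 1_{\{J_*<1/j\}}\big]\le1/j .$$

Hence $J_*>0$ almost surely on $\{A_T<\infty\}$.

A bounded martingale is continuous in $L^2$ outside a countable set of times. So for almost every $t$ we have $J_t\ge J_*$ almost surely. By Fubini's theorem, almost every path satisfies $\psi(t,B(t))\ge J_*$ for almost every $t$.

It follows that $\bigcup_j\Gamma_j$ contains $Q$-almost every path with $A_T<\infty$, and so $(D_aQ)(\Gamma_j)\to1$. Take $\alpha=\alpha_j$ with $j$ large. By locality of stochastic integrals, $D_\alpha=D_a$ almost surely on $\Gamma$. Hence $\mathbb E_QD_\alpha\ge(D_aQ)(\Gamma)\ge1-\eta$. ∎

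### B.2. Comparison with a Smooth Equation

Fix $\eta$, $\alpha$ and $\Gamma$ as in Lemma 1. For small $s>0$, put $\ell=\log(1/s)$. Choose $\beta\in C_c^\infty$, depending on $s$, with $\|\beta-\alpha\|_\rho\le s$. Let $g$ be the associated function from Section 4.2.

Enlarge the probability space by an independent Brownian motion $W'$. Define $Y(t)=\sqrt2\,W'(t)$ for $t\le s$, and

$$Y(t)=Y(s)+\int_s^t\beta(u,Y(u))\,du+\sqrt2\,(W(t)-W(s)),\qquad t\ge s .$$

We claim that every finite-energy solution $\theta$ driven by $W$ satisfies

$$\limsup_{s\to0}\mathbb P\big(|Y(T)-\theta(T)|>r\big)\le2\eta\qquad\text{for all }r>0 .\tag{11}$$

Let $E_s$ be the set of paths $B$ for which

$$\int_s^Tg(t,B(t))^2dt\le\ell^{1/4},\qquad\int_s^T\omega(t,B(t))^2dt\le\ell^{5/4},\qquad\int_s^T|\alpha-\beta|(t,B(t))\,dt\le\sqrt s .$$

Under $Q$, these three integrals have expectations $O(1)$, $O(\ell)$ and $O(s)$, respectively; the first bound uses (4). Markov's inequality gives $Q(E_s)\to1$. By absolute continuity,

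$$\mathbb P(\theta\in E_s)\to1 .\tag{12}$$

The process $Y$ has law $D_{\bar\beta}Q$, where $\bar\beta=\beta\mathbf 1_{\{t\ge s\}}$. Since $\|\bar\beta-\alpha\|_\rho\to0$, the Itô isometry gives $D_{\bar\beta}\to D_\alpha$ in $Q$-probability. By Fatou's lemma,

$$\liminf_{s\to0}\mathbb P(Y\in E_s)=\liminf_{s\to0}\mathbb E_Q[D_{\bar\beta}\mathbf 1_{E_s}]\ge\mathbb E_QD_\alpha\ge1-\eta .\tag{13}$$

On $\{\theta\in\Gamma\}$, the process $Y$ solves (5) with $B=\theta$. If also $\theta\in E_s$ and $Y\in E_s$, then the Cauchy–Schwarz inequality gives

$$K\le4\ell^{1/4}+2\ell^{3/4}+1\le7\ell^{3/4}.$$

Let $\mathcal N_s$ be the set of pairs $(B,Y(s))$ for which the solution of (5) has $K\le7\ell^{3/4}$ and $|Y(T)-B(T)|>r$. By Theorem 6,

$$(Q\otimes\rho_s)(\mathcal N_s)\le Cr^{-1}\exp\big(7C\ell^{3/4}-\ell/2\big)\to0 .$$

The pair $(\theta,Y(s))$ has law $(D_aQ)\otimes\rho_s$. The density $D_a$ is integrable and does not depend on $s$. Hence

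$$\mathbb P\big((\theta,Y(s))\in\mathcal N_s\big)\to0 .\tag{14}$$

If $|Y(T)-\theta(T)|>r$, then at least one of the events $\theta\notin\Gamma$, $\theta\notin E_s$, $Y\notin E_s$ and $(\theta,Y(s))\in\mathcal N_s$ occurs. Lemma 1 and (12)–(14) prove (11).

### B.3. Completion of the Proof

Let $\theta$ and $\theta'$ be two finite-energy solutions driven by $W$. The same process $Y$ serves for both, so (11) gives

$$\mathbb P\big(|\theta(T)-\theta'(T)|>2r\big)\le4\eta .$$

Since $r$ and $\eta$ are arbitrary, $\theta(T)=\theta'(T)$ almost surely. Applying this at every rational time and using continuity proves part 1.

For part 2, we use the construction of Yamada and Watanabe (1971). Given a solution, it produces two solutions on one filtered space that share $(\theta(0),W)$ and are conditionally independent given this pair. Each has the same joint law with $W$ as the original. Both therefore have finite energy, and they coincide by part 1.

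The conditional law of $\theta$ given $(\theta(0),W)$ is thus a point mass. That is,

$$\theta=\Psi(\theta(0),W)\tag{15}$$

for a Borel map $\Psi$. The same argument on each interval $[0,t]$ gives adaptedness. ∎

## C. Proofs of Theorems 7 and 8

### C.1. Estimates along Brownian Paths

Since $L$ is locally bounded, $m$ is locally Lebesgue integrable. All iterates of (1) have densities, so Lebesgue null sets of states can be ignored.

Let $h_\epsilon(x)$ be the squared Hellinger distance, normalized as $1-\int\sqrt{dP\,dP'}$, between $N(0,2\epsilon I)$ and the mixture $\mathbb E_{\mathcal S}N(\epsilon\xi(x,\mathcal S),2\epsilon I)$. We first show that

$$h_\epsilon(x)\le\epsilon\,m(x)/16,\qquad h_\epsilon(x)/\epsilon\to0\quad\text{for almost every }x.\tag{16}$$

The squared distance between $N(\epsilon y,2\epsilon I)$ and $N(\epsilon y',2\epsilon I)$ is $1-e^{-\epsilon|y-y'|^2/16}$. Joint convexity gives the first bound.

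For the second, choose a bounded, centered function $\xi'$ of $\mathcal S$ with $\mathbb E|\xi-\xi'|^2\le\delta^2$. The two mixtures are at squared distance at most $\epsilon\delta^2/16$. If $\xi''$ is an independent copy of $\xi'$, the $\chi^2$-divergence of the $\xi'$-mixture from $N(0,2\epsilon I)$ is

$$\mathbb E\,e^{\epsilon\xi'\cdot\xi''/2}-1=O(\epsilon^2).$$

The triangle inequality gives $\limsup h_\epsilon(x)/\epsilon\le\delta^2/16$. Since $\delta$ is arbitrary, (16) follows.

Write $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. We claim that $A_T<\infty$ $Q_\mu$-almost surely and that, in $Q_\mu$-probability,

$$\int_0^T|a(B(\underline t))-a(B(t))|^2dt\to0,\qquad\sum_{k<N}h_\epsilon(B(t_k))\to0,\qquad\epsilon^2\sum_{k<N}m(B(t_k))\to0 .\tag{17}$$

By absolute continuity, it suffices to take $\mu$ standard Gaussian. Then every $B(t)$ has density at most 1. Paths are bounded, so we may multiply $a$, $m$ and $h_\epsilon$ by the indicator of a large ball.

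After this reduction, $\mathbb EA_T\le T\|a\|_{L^2}^2$. The three expressions in (17) have expectations at most

$$T\sup_{t\le\epsilon}\mathbb E\|a(\cdot+\sqrt2W(t))-a\|_{L^2}^2,\qquad T\int\frac{h_\epsilon}\epsilon\,dx,\qquad\epsilon T\int m\,dx .$$

The first tends to zero by continuity of translations in $L^2$. The second does so by (16) and dominated convergence, and the third because $m$ is now integrable.

### C.2. Proof of Theorem 7

Let $P=D_aQ_\mu$ be the law of $\theta$, and let $P_\epsilon$ be the law of $\tilde\theta$. Let $P^0_\epsilon$ be the law of (1) with the exact gradient. Its density with respect to $Q_\mu$ is

$$\exp\Big(\frac12\int_0^Ta(B(\underline t))\cdot dB(t)-\frac14\int_0^T|a(B(\underline t))|^2dt\Big).$$

By (17), this converges in probability to $D_a$. Both densities integrate to one, so Scheffé's lemma gives $P_\epsilon^0\to P$ in total variation. In particular, (17) holds in $P^0_\epsilon$-probability.

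Under both $P_\epsilon$ and $P_\epsilon^0$, the path between grid values is a Brownian bridge. Hence $dP_\epsilon/dP^0_\epsilon=\prod_{k<N}R_k$, where $R_k$ is the ratio of the one-step transition densities. With $h_k=h_\epsilon(B(t_k))$,

$$\mathbb E_{P_\epsilon^0}\big[\sqrt{R_k}\,\big|\,B(u),\,u\le t_k\big]=1-h_k .$$

Fix $\delta\in(0,1)$. Let $\tau$ be the first $k<N$ with $h_0+\dots+h_k>\delta$, and let $\tau=N$ if there is none. The products of $\sqrt{R_k}/(1-h_k)$ form a martingale, and $\prod_{k<\tau}(1-h_k)\ge1-\delta$. Therefore

$$\mathbb E_{P^0_\epsilon}\prod_{k<\tau}\sqrt{R_k}\ge1-\delta .$$

The two laws stopped at $t_\tau$ are thus within $\sqrt{2\delta}$ in total variation. It follows that

$$\|P_\epsilon-P_\epsilon^0\|_{\rm TV}\le\sqrt{2\delta}+P_\epsilon^0(\tau<N).$$

The last term tends to zero by (17). Letting $\delta\to0$ completes the proof. ∎

### C.3. Proof of Theorem 8

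For a path $B$ along which $a$ is integrable, define

$$\mathcal W(B)(t)=\frac1{\sqrt2}\Big(B(t)-B(0)-\int_0^ta(B(u))\,du\Big).$$

Put $\hat W=\mathcal W(\tilde\theta)$. By (15), $B=\Psi(B(0),\mathcal W(B))$ for $P$-almost every path. Theorem 7 therefore has two consequences:

- $\tilde\theta=\Psi(\theta(0),\hat W)$ with probability tending to one;
- the law of $(\theta(0),\hat W)$ converges in total variation to that of $(\theta(0),W)$.

By (1),

$$\sqrt2\,\sup_t|\hat W(t)-W(t)|\le\int_0^T|a(\tilde\theta(\underline t))-a(\tilde\theta(t))|\,dt+\max_{j\le N}\Big|\epsilon\sum_{k<j}\xi(\tilde\theta(t_k),\mathcal S_k)\Big| .$$

By Theorem 7, the limits (17) hold along $\tilde\theta$. So the first term tends to zero in probability. The sum in the second term is a local martingale with predictable quadratic variation at most $\epsilon^2\sum_km(\tilde\theta(t_k))$. By (17) and Lenglart's inequality, this term also tends to zero in probability. Thus $\hat W\to W$ uniformly in probability.

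Fix $\delta>0$. By Lusin's theorem, $\Psi$ is uniformly continuous on a compact set that contains $(\theta(0),W)$ with probability at least $1-\delta$. The same set contains $(\theta(0),\hat W)$ with probability at least $1-\delta-o(1)$. Hence, for every $r>0$,

$$\limsup_{\epsilon\to0}\mathbb P\Big(\sup_{t\le T}|\tilde\theta(t)-\theta(t)|>r\Big)\le2\delta .$$

Since $\delta$ is arbitrary, the theorem follows. ∎
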